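# A Short Convergence Proof for Federated Expectation-Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Li (2024) on the Expectation-Maximization (EM) algorithm for a federated mixture of $K$ linear regressions. The original argument splits each client's contribution over several events and treats three regimes for the number of clients. We replace this case analysis with two elementary lemmas on the posterior weights. They give one inequality that implies the bounds in all three regimes. It requires only a constant signal-to-noise ratio, allows twice the initialization radius, and does not involve the maximum separation between components.

**Keywords:** Federated Learning, Expectation-Maximization, Mixture of Linear Regressions, Local Convergence

## 1 Introduction

Clients in a federated system seldom share one data distribution. A basic model of this heterogeneity is the Federated Mixture of Linear Regressions (FMLR), in which each of $m$ clients holds $n$ observations from one of $K$ unknown regressions. All observations on a client have the same hidden label, so the label becomes easy to infer as $n$ grows.

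Li [Li24] quantifies the benefit for EM: one iteration shrinks the error by a factor exponentially small in $n$, up to sampling terms. The proof uses three good events, nine separate concentration estimates for the numerator of the update, and eight auxiliary lemmas. Most of the nine estimates split further according to the size of $m$.

Much of this work addresses one difficulty. A client that gives weight to a wrong component contributes a residual that can be as large as the distance between components. This raises the question: ***Can the contribution of wrongly weighted clients be controlled without a case analysis?***

### 1.1 Main Results

It can, because a weight controls its own residual. If $w_l$ is the weight that a client gives to component $l$, then the squared residual for $l$ exceeds that for the true component by at most $2\sigma^2\log(1/w_l)$. Any positive power of $w_l$ absorbs this excess. What remains is one Gaussian integral, which shows that the wrong weights are small on average.

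Our contributions are the following.

- We prove the population theorem and the three-regime empirical theorem of [Li24] (Theorems 1 and 3 there). The only outside results used are three textbook tail bounds.
- The same proof needs weaker hypotheses. The signal-to-noise ratio (SNR) can be $1$ instead of order $\sqrt K$, and the initialization constant can approach $1/2$ instead of $1/4$.
- The maximum separation disappears from both the hypotheses and the error bound.

Section 2 discusses earlier work, Section 3 fixes the model, Section 4 states the results, and Section 5 concludes. The complete proofs are in the Appendix.

## 2 Related Work

### 2.1 Data Heterogeneity

Clustered federated learning fits one model to each group of similar clients. For linear models, [GCYR20] analyzes hard assignments followed by gradient steps. That work already obtains an exponentially small misclassification probability at constant SNR, for initializations within almost half the separation. It uses separate samples for assigning and for updating, and its error bound has an additive floor. In EM the same samples serve both purposes, and the bound we need has no floor as $m\to\infty$.

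### 2.2 Mixture Models and EM Algorithm

[RGO23] analyzes federated EM for two symmetric components. The closest works to ours are [Li24] and [TCK24], which treat general $K$ with SNR of order $\sqrt K$. The current version of [TCK24] states bounds of a different form, with additive terms that involve the maximum separation. We follow the formulation of [Li24].

Several of our steps come from earlier work. Passing from population EM to empirical EM is the approach of [BWY17]. From [KC20b] we take, as [Li24] does, the separate treatment of the matrix and the vector in the M-step. We also take from [KC20b] the idea of differentiating the weights only when the error is below the noise level. For Gaussian mixtures, [SN21] derives contraction on almost half the separation from a bound on the expected wrong weights. Taking a fractional power of a likelihood ratio goes back to Chernoff [Che52]. The union bound over subsets in Appendix B.2 is the subset strong convexity argument of robust regression [BJK15].

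What we add is the use of the pointwise bound (4) together with a single exponential moment. These replace the event-by-event concentration method of [KC20b, Li24].

## 3 Problem Setup and EM Algorithm

### 3.1 Notation

- $\theta_1^*,\dots,\theta_K^*\in\mathbb R^d$: the true coefficient vectors, with $K\ge2$.
- $\Delta_{\min},\Delta_{\max}$: the smallest and largest Euclidean distances between two of them.
- $\theta_1,\dots,\theta_K$: the current estimates.
- $D=\max_k\|\theta_k-\theta_k^*\|$: the current error.
- $\theta_k^+,\widetilde\theta_k^+$: the next estimates under population and empirical EM.

### 3.2 The FMLR model

We stack a client's covariates as the rows of $X\in\mathbb R^{n\times d}$ and its responses in $y\in\mathbb R^n$.

**Assumption 1** (DGP)**.** *The clients $(z_j,X_j,y_j)$, $j\in[m]$, are independent copies of $(z,X,y)$, where*
$$y=X\theta_z^*+\varepsilon .$$
*Here $z$ is uniform on $[K]=\{1,\dots,K\}$, the entries of $X$ are i.i.d. $\mathcal N(0,1)$, and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$. The variables $z,X,\varepsilon$ are independent.*

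The SNR is $\Delta_{\min}/\sigma$.

### 3.3 EM Algorithm

The E-step computes the weights
$$w_k=\frac{\exp(-\|y-X\theta_k\|^2/2\sigma^2)}{\sum_{l=1}^K\exp(-\|y-X\theta_l\|^2/2\sigma^2)} .$$
We write $w_k^j$ for their values on client $j$. The M-step is weighted least squares:
$$\theta_k^+=\mathbb E[w_kX^TX]^{-1}\,\mathbb E[w_kX^Ty],\qquad
\widetilde\theta_k^+=\Big(\sum_{j=1}^m w_k^jX_j^TX_j\Big)^{-1}\sum_{j=1}^m w_k^jX_j^Ty_j .$$

As in the one-step analyses of [KC20b, Li24], the current estimates are held fixed. By conditioning, they may also be random and independent of the clients used in the step.

## 4 Main Results

**Assumption 2** (Separation and initialization)**.** *We have $\mathrm{SNR}\ge1$ and $D\le\alpha\Delta_{\min}$ for a constant $\alpha\in(0,1/2)$.*

Below, $c\in(0,1/2]$, $C_0$ and $C_1$ are suitable positive constants that depend only on $\alpha$. Taking $\alpha=1/4$ covers the whole range of [Li24] with absolute constants.

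**Theorem 1** (Population EM)**.** *Under Assumptions 1 and 2, if $n\ge C_0\log K$, then*
$$\max_k\|\theta_k^+-\theta_k^*\|\le e^{-cn}D .$$

**Theorem 2** (Empirical EM)**.** *For $\delta\in(0,1)$, put*
$$L=\log(dK^2/\delta),\qquad \tau=\sqrt{\frac{KdL}{mn}} .$$
*Under Assumptions 1 and 2, let $n\ge C_0\log K$, $m\ge32KL$ and $mn\ge64KdL$. Then, with probability at least $1-\delta$, the update is well defined and*
$$\max_k\|\widetilde\theta_k^+-\theta_k^*\|\le C_1\sigma\tau+\Big(e^{-cn}+\frac{C_1\tau^2}{\sqrt d}\Big)D. \tag{1}$$

**Recovering the three regimes.** Theorem 3 of [Li24] assumes $\alpha<1/4$, $\mathrm{SNR}\gtrsim\sqrt K$ and $n\gtrsim(\log K+\log(\sigma+\Delta_{\max}))/C_\alpha$, where $C_\alpha>0$ depends on $\alpha$. Its failure probability is $\delta/T$ for a number of iterations $T\ge1$, so we replace $\delta$ by $\delta/T$ in $L$ and $\tau$. Up to constant factors, it asserts the following bounds.

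| | Range of $m/T$ | Lower bound on $mn/T$ | Error bound |
|---|---|---|---|
| (i) | above $Ke^nL$ | $dKL$ | $\tau(\sigma+\Delta_{\max}e^{-n})+e^{-C_\alpha n}D$ |
| (ii) | $K\sqrt nL$ to $Ke^nL$ | $dK^{3/2}L$ | $K^{1/4}\tau(\sigma+\Delta_{\max}/\sqrt n)+(e^{-C_\alpha n}+K^{1/4}\tau)D$ |
| (iii) | $KL$ to $K\sqrt nL$ | $dK^4L$ | $K^{3/2}\tau(\sigma+\Delta_{\max})+(e^{-C_\alpha n}+Kn^{1/4}\tau)D$ |

With sufficiently large implied constants, each row satisfies the hypotheses of our Theorem 2. In particular $\tau\le1$. Take $C_\alpha=c$. Rows (ii) and (iii) follow from (1) because $\tau^2/\sqrt d\le\tau$. Row (i) follows because there
$$\tau^2/\sqrt d=\tau\sqrt{KL/(mn)}\le e^{-n/2}\le e^{-cn}.$$
None of the terms containing $\Delta_{\max}$ is needed.

Theorem 2 of [Li24] abridges this table by suppressing $K,d,\delta$ and omitting the term $e^{-C_\alpha n}D$. With that term restored, it also follows from (1), since $D/(mn)\le(mn)^{-1/2}\Delta_{\max}/\sqrt n$. Without that term, its first case is false (Remark 1 in Appendix A).

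Iterating (1) gives a guarantee for EM with sample splitting.

**Corollary 1.** *Run $T$ iterations, each on $m$ fresh clients, and let $D_t$ be the error after $t$ of them. Assume the hypotheses of Theorem 2 for the initial estimates, with $\delta/T$ in place of $\delta$. Suppose that $\kappa:=e^{-cn}+C_1\tau^2/\sqrt d\le1/2$ and $2C_1\sigma\tau\le\alpha\Delta_{\min}$. Then, with probability at least $1-\delta$,*
$$D_T\le2C_1\sigma\tau+\kappa^TD_0 .$$
*If also $m\le Ke^nL$, then $\kappa^T\le\tau$ whenever $T$ exceeds a constant depending only on $\alpha$.*

## 5 Conclusions and Discussions

The local behavior of federated EM follows from two properties of its weights: a wrong weight is exponentially small on average, and it controls the residual that it multiplies. Once these are used together, neither the three regimes nor the maximum separation plays a role.

We have not optimized the constants. Our bound, like the one it replaces, concerns a fixed current iterate. Reusing the same clients in every round would call for a bound that is uniform over iterates, which we do not prove here.

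## References

[BJK15] K. Bhatia, P. Jain, and P. Kar. Robust regression via hard thresholding. *NeurIPS*, 2015.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[BWY17] S. Balakrishnan, M. J. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45(1):77–120, 2017.

[Che52] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

[DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[GCYR20] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020. Extended version: arXiv:2006.04088.

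[KC20b] J. Kwon and C. Caramanis. EM converges for a mixture of many linear regressions. *AISTATS*, 2020.

[Li24] C. J. Li. Enhancing federated learning efficiency: Accelerating Expectation-Maximization for non-IID data. Manuscript, October 2024.

[MU05] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

[RGO23] A. Reisizadeh, K. Gatmiry, and A. Ozdaglar. EM for mixture of linear regression with clustered data. arXiv:2308.11518, 2023.

[SN21] N. Segol and B. Nadler. Improved convergence guarantees for learning Gaussian mixture models by EM and gradient EM. *Electronic Journal of Statistics*, 15, 2021.

[TCK24] Z. Tao, R. Chandak, and S. Kulkarni. Fast convergence of a federated Expectation-Maximization algorithm. arXiv:2408.05819, first posted August 2024.

## A Proof of Theorem 1

Dividing the responses and all coefficient vectors by $\sigma$ leaves the weights unchanged, so assume $\sigma=1$. The letter $C$ denotes constants that depend only on $\alpha$ and may change from line to line. We choose $C_0$ last.

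Fix $k\in[K]$ and a unit vector $s\in\mathbb R^d$. Put $r_l=y-X\theta_l^*$, so that $r_z=\varepsilon$. Then
$$\theta_k^+-\theta_k^*=A^{-1}B,\qquad A=\mathbb E[w_kX^TX],\qquad B=\mathbb E[w_kX^Tr_k].$$

### A.1 Bounds on the weights

Write $\theta_l=\theta_l^*+Du_l$ with $\|u_l\|\le1$. For $t\in[0,D]$, the estimates $\theta_l^*+tu_l$ have residuals and weights
$$\rho_l=r_l-tXu_l,\qquad w_l\propto\exp(-\|\rho_l\|^2/2).$$
The weights of the algorithm are those at $t=D$. Define
$$\eta=1-w_z,\qquad R=\max\{1,\|\varepsilon\|,\|Xs\|,\|Xu_1\|,\dots,\|Xu_K\|\}.$$
Thus $\eta$ is the total weight on wrong components, and $R$ does not depend on $t$. Both lemmas below hold for every $t\in[0,D]$.

**Lemma 1.** *There is $\gamma\in(0,1)$, depending only on $\alpha$, such that with $q=2K\gamma^{n/8}$,*
$$\mathbb E[\sqrt\eta\,R^{2p}]\le p!\,C^pq\qquad\text{for all integers }p\ge0 .$$

*Proof.* We use the Gaussian integral
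$$\mathbb E\,e^{a\|g\|^2/2}=(1-av)^{-n/2}\qquad\text{for }g\sim\mathcal N(0,vI_n),\ av<1. \tag{2}$$
Given $z$, the vector $\rho_l=\varepsilon+X(\theta_z^*-\theta_l^*-tu_l)$ has i.i.d. centered Gaussian entries. Their variance is at most $v=1+\alpha^2\Delta_{\min}^2$ if $l=z$, and at least $v'=1+(1-\alpha)^2\Delta_{\min}^2$ otherwise.

Let $a=\frac12(\frac1v-\frac1{v'})\in(0,\frac12)$. For $l\ne z$,
$$w_l\le w_l^{a/2}\le(w_l/w_z)^{a/2}=e^{a\|\rho_z\|^2/4}\,e^{-a\|\rho_l\|^2/4}.$$
Cauchy–Schwarz and (2) give
$$\mathbb E[w_l\mid z]\le\big((1-av)(1+av')\big)^{-n/4}=\Big(\frac{2\sqrt{vv'}}{v+v'}\Big)^{n/2}.$$
Since $\Delta_{\min}\ge1$, we have $v'/v\ge\frac{1+(1-\alpha)^2}{1+\alpha^2}>1$. Hence $2\sqrt{vv'}/(v+v')\le\gamma$ for some $\gamma=\gamma(\alpha)<1$, and $\mathbb E\eta\le K\gamma^{n/2}$.

Let $\lambda=(1-\sqrt\gamma)/4$. Bounding the maximum by a sum and using (2),
$$\mathbb E\,e^{2\lambda R^2}\le e^{2\lambda}+(K+2)(1-4\lambda)^{-n/2}\le(K+3)\gamma^{-n/4}.$$
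By Cauchy–Schwarz, $\mathbb E[\sqrt\eta\,e^{\lambda R^2}]\le\sqrt{K(K+3)}\,\gamma^{n/8}\le q$. Finally, $R^{2p}\le p!\,\lambda^{-p}e^{\lambda R^2}$. □

Set $c=\min\{\frac12,\frac1{32}\log\frac1\gamma\}$. Since $K\ge2$ and $n\ge C_0\log K$, a large enough $C_0$ ensures
$$n\ge384,\qquad q\le\frac1{4K},\qquad CK^2\sqrt q\le e^{-cn} \tag{3}$$
for each of the finitely many constants $C$ below.

**Lemma 2.** *Write $\dot w_k=dw_k/dt$. For every realization of the data,*

*(a)* $\ |w_k-\mathbb 1_{z=k}|\,\|r_k\|\le3(1+D)R\sqrt\eta$,

*(b)* $\ |\dot w_k|\,\|r_k\|\le18K(1+D)^2R^3\sqrt\eta$.

*Proof.* By the definition of the weights,
$$\|\rho_l\|^2=\|\rho_z\|^2+2\log(w_z/w_l)\le\|\rho_z\|^2+4w_l^{-1/2}.$$
Also $\|\rho_z\|\le(1+D)R$ and $\|r_l\|\le\|\rho_l\|+DR$. Hence, for every $l$,
$$\max\{\|\rho_l\|,\|r_l\|\}\le(1+2D)R+2w_l^{-1/4}\le3(1+D)R\,w_l^{-1/4}. \tag{4}$$

(a) If $z=k$, the left side is $\eta\|\varepsilon\|\le R\sqrt\eta$. If $z\ne k$, apply (4) and $w_k^{3/4}\le\sqrt\eta$.

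(b) Differentiation gives
$$\dot w_k=\sum_{l\ne k}w_kw_l\big(\langle\rho_k,Xu_k\rangle-\langle\rho_l,Xu_l\rangle\big). \tag{5}$$
By (4),
$$|\dot w_k|\,\|r_k\|\le9(1+D)^2R^3\sum_{l\ne k}\big(w_k^{1/2}w_l+w_k^{3/4}w_l^{3/4}\big).$$
Each summand is at most $2\sqrt{w_kw_l}$. At least one of $k,l$ differs from $z$, so $w_kw_l\le\eta$. □

### A.2 Bound on B

Let $Y=w_k\langle Xs,r_k\rangle$ at $t=D$, so that $\langle s,B\rangle=\mathbb EY$. By Lemma 2(a),
$$Y=\mathbb 1_{z=k}\langle Xs,\varepsilon\rangle+\xi,\qquad|\xi|\le3(1+D)R^2\sqrt\eta. \tag{6}$$
The first term has mean zero. If $D\ge1$, Lemma 1 therefore gives $|\mathbb EY|\le CqD$.

Suppose $D<1$. At $t=0$ the weight $w_k$ equals $\mathbb P(z=k\mid X,y)$. Since $\langle Xs,r_k\rangle$ is a function of $(X,y)$, at $t=0$ we have
$$\mathbb E[w_k\langle Xs,r_k\rangle]=\mathbb E[\mathbb 1_{z=k}\langle Xs,\varepsilon\rangle]=0 .$$
Integrating in $t$ and using Lemma 2(b) and Lemma 1,
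$$|\mathbb EY|\le\int_0^D\mathbb E\big[R\,|\dot w_k|\,\|r_k\|\big]\,dt\le CKqD .$$
As $s$ was arbitrary, in both cases
$$\|B\|\le CKqD. \tag{7}$$

### A.3 Bound on A

Since $w_k\ge\mathbb 1_{z=k}-\eta$, Lemma 1 and (3) give
$$s^TAs\ge\frac nK-\mathbb E[\eta R^2]\ge\frac nK-Cq\ge\frac n{2K}.$$
Therefore $\|A^{-1}B\|\le CK^2qD\le e^{-cn}D$, which proves Theorem 1. □

**Remark 1** (A contraction term is necessary)**.** Take $u_k=s$ and $u_l=0$ for $l\ne k$. By (5), the derivative of $\mathbb E[w_k\langle Xs,r_k\rangle]$ at $t=0$ is $\mathbb E[w_k(1-w_k)\langle Xs,r_k\rangle^2]>0$. Lemma 2(b) justifies differentiating under the expectation. So $B\ne0$ for small $D>0$, and the law of large numbers gives $\widetilde\theta_k^+\to\theta_k^+\ne\theta_k^*$ as $m\to\infty$. Hence no one-step error bound can tend to zero with $m$ alone.

## B Proof of Theorem 2

We keep the notation of Appendix A, with $\sigma=1$ and $t=D$. Now $\widetilde\theta_k^+-\theta_k^*=A_m^{-1}B_m$, where
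$$A_m=\sum_{j=1}^mw_k^jX_j^TX_j,\qquad B_m=\sum_{j=1}^mw_k^jX_j^T(y_j-X_j\theta_k^*).$$

### B.1 Bound on $B_m$

The variable $\langle s,B_m\rangle$ is a sum of $m$ independent copies of $Y$. Conditioning on $\varepsilon$ and using (2),
$$\mathbb E\,e^{\pm\langle Xs,\varepsilon\rangle/\sqrt n}=(1-1/n)^{-n/2}\le2,$$
so $\mathbb E|\langle Xs,\varepsilon\rangle|^p\le4\,p!\,n^{p/2}$. For integers $p\ge2$ we have $\eta^{p/2}\le\sqrt\eta$, so (6) and Lemma 1 give
$$\mathbb E|Y|^p\le p!\,C^p\Big(\frac{n^{p/2}}K+(1+D)^pq\Big).$$
Since $q\le1/K$, Bernstein's inequality (Lemma 3(a)) applies with $V=C(n/K+qD^2)$ and $H=C(\sqrt n+D)$.

Apply it with $x=2L$, taking $s$ to be each coordinate vector in turn. Outside an event of probability at most $2de^{-2L}$,
$$\|B_m-mB\|\le C\sqrt d\,\Big(\sqrt{mnL/K}+D\sqrt{mqL}+DL\Big). \tag{8}$$
Here the term $\sqrt n\,L$ has been absorbed into $\sqrt{mnL/K}$, using $m\ge KL$.

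### B.2 Bound on $A_m$

Let $J=\{j:z_j=k\}$ and $J_0=\{j\in J:w_k^j\ge1/2\}$. Both sets have binomial size. By Markov's inequality, Lemma 1 and (3),
$$\mathbb P(j\in J_0)\ge\frac1K-\mathbb P(\eta>1/2)\ge\frac1K-2q\ge\frac1{2K}.$$
By Lemma 3(b), we have $|J|\le2m/K$ and $|J_0|\ge m/(4K)$ outside an event of probability at most $2e^{-m/(16K)}$.

The set $J_0$ depends on the covariates, so we treat all its possible values at once. Condition on the labels, and suppose $|J|\le2m/K$. For a fixed $S\subseteq J$ with $|S|\ge m/(4K)$, the matrices $X_j$, $j\in S$, stack into a standard Gaussian matrix with $N\ge mn/(4K)\ge16d$ rows. Lemma 3(c) with $x=\sqrt N/4$ gives
$$\sum_{j\in S}X_j^TX_j\succeq\frac N4I_d\succeq\frac{mn}{16K}I_d,$$
with failure probability at most $e^{-N/32}\le e^{-3m/K}$, since $n\ge384$. There are at most $4^{m/K}$ sets $S$, so the probability that any of them fails is at most $e^{-m/K}$.

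Taking $S=J_0$, we obtain
$$A_m\succeq\frac{mn}{32K}I_d \tag{9}$$
outside an event of probability at most $3e^{-m/(16K)}\le3e^{-2L}$.

### B.3 Combining the bounds

When (8) and (9) hold, (7) gives
$$\|\widetilde\theta_k^+-\theta_k^*\|\le\frac{32K}{mn}\big(m\|B\|+\|B_m-mB\|\big)
\le C\tau+C\Big(\frac{K^2q}{n}+\tau\sqrt{\frac{Kq}n}+\frac{\tau^2}{\sqrt d}\Big)D .$$
By (3) and $\tau\le1$, the two terms containing $q$ contribute at most $e^{-cn}D$ in total. The failure probability for this $k$ is at most $(2d+3)e^{-2L}\le5\delta/K^4\le\delta/K$. Taking a union bound over $k$ and restoring $\sigma$ proves (1). □

## C Proof of Corollary 1

Condition on the first $t$ batches. If $D_t\le\alpha\Delta_{\min}$, then Theorem 2 gives
$$D_{t+1}\le C_1\sigma\tau+\kappa D_t\le\alpha\Delta_{\min}$$
with probability at least $1-\delta/T$. So this recursion holds for all $t<T$ with probability at least $1-\delta$. Summing the geometric series proves the first claim.

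If $m\le Ke^nL$, then $\tau^2\ge e^{-n}/n\ge e^{-2n}$, so $\kappa\le(1+C_1)\tau^c$. Since $\kappa\le1/2$, it follows that $\kappa^{1+\log_2(1+C_1)}\le\tau^c$. Hence $\kappa^T\le\tau$ for $T\ge(1+\log_2(1+C_1))/c$. □

## D Auxiliary Lemma

These are the three standard inequalities used in Appendix B.

**Lemma 3.** *Let $x>0$.*

*(a)* [BLM13, Theorem 2.10] *Let $Y_1,\dots,Y_m$ be i.i.d. with $\mathbb E|Y_1|^p\le\frac{p!}2VH^{p-2}$ for all integers $p\ge2$. Then*
$$\mathbb P\Big(\Big|\sum_{j=1}^m(Y_j-\mathbb EY_j)\Big|\ge\sqrt{2mVx}+Hx\Big)\le2e^{-x}.$$

*(b)* [MU05, Theorems 4.4 and 4.5] *A binomial variable $Z$ with mean $\mu$ satisfies $\mathbb P(Z\ge2\mu)\le e^{-\mu/3}$ and $\mathbb P(Z\le\mu/2)\le e^{-\mu/8}$.*

*(c)* [DS01, Theorem II.13] *For $N\ge d$, the smallest singular value of an $N\times d$ matrix with i.i.d. $\mathcal N(0,1)$ entries is at least $\sqrt N-\sqrt d-x$ with probability at least $1-e^{-x^2/2}$.*
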